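\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{notation*}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pu}{\mathbf{p}_{\mathrm{u}}}
\newcommand{\pt}{\tilde{\mathbf{p}}_{\mathrm{u}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}
\title{A Short Proof of the Localization Error Decomposition for Geometry-Aligned Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated radio map construction can expose user positions through the uploaded gradients. Tian, Chen, Chen and Kam counter this with spatially shaped noise. Their design rests on a limit theorem that splits the error of a weighted centroid attack into a gradient part and a noise part. This paper derives that theorem from one exact identity and one variance computation. The resulting bound holds at every grid size and needs no assumption on how the gradient is spread over the grid. Two companion claims are also treated by short arguments. The convergence guarantee is proved for the last iterate, and its residual term can be replaced by zero whenever the guarantee is informative. The gradient attenuation theorem is false as printed, and a corrected version is proved.
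\end{abstract}

\section{Introduction}

Radio maps let a network predict link quality from the positions of its terminals \cite{zeng}. One way to build them is to fit the heights of virtual obstacles to channel measurements \cite{liu}, and federated learning \cite{mcmahan} allows the fit to be done while the measurements stay on the devices.

However, each obstacle height belongs to a known place, so a gradient with respect to these heights is itself a map of the user's surroundings. Extending \cite{icc}, Tian \emph{et al.} \cite{src} showed that a weighted centroid localization (WCL) attack can read the user position from this gradient, and they proposed geometry-aligned noise as a defense. Later work adapts the noise to neural radio map models \cite{twin}. The theorem behind the alignment is the bias-variance decomposition \cite[Thm.~2]{src}, which we regard as the main theorem of that paper.

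The WCL estimate is a quotient of random sums, which also complicates earlier analyses of this estimator \cite{wcl}. The only proof of the decomposition known to us \cite[App.~D]{src} expands the numerator and the denominator into three sums each. It estimates the random sums from assumed typical magnitudes of the gradient and the noise, applies Chebyshev's inequality, and then takes a limit inside the quotient.

\emph{Can the random quotient be avoided?} It can, because a centroid is the point about which its weights balance. The balance equation is linear in the weights, and the centroid stays in the service area whatever the noise does. This way of removing a random normalization is borrowed from the analysis of self-normalized importance sampling; see \cite[Thm.~2.1]{agapiou}.

In this paper, we apply that idea to the decomposition and then examine the two other analytical claims of \cite{src}. The contributions are as follows.
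\begin{itemize}
\item We prove the decomposition in a few lines, under weaker conditions than the original proof uses and with an explicit error bound (Theorem~\ref{thm:main}). We also verify the remaining condition for the planar noise allocation of \cite{src} (Proposition~\ref{prop:plane}).
\item We prove the convergence guarantee \cite[Cor.~1]{src} with its original constant and learning rates (Proposition~\ref{prop:conv}). The proof replaces an unjustified passage from time averages to individual iterates.
\item We give a counterexample to the attenuation theorem \cite[Thm.~1]{src}. No proof of it at full strength is therefore possible, and we prove a corrected statement (Theorem~\ref{thm:att}).
\end{itemize}
None of the proofs relies on a result of \cite{src}.

\begin{notation*}
The symbol $\|\cdot\|$ is the Euclidean norm, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, and $(x)_+=\max\{x,0\}$. Vector inequalities are entrywise.
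\end{notation*}

\section{System Model}

We recall the parts of the model of \cite{src} that the proofs use.

\subsection{Radio Map with Virtual Obstacles}

The service area is a square centered at the origin with half-diagonal $R$. It is partitioned into $M=K^2$ cells $\bc_m+Q$, where $Q$ is a half-open square centered at the origin. Cell $m$ carries an obstacle of height $h_m$. Link $j$ passes over a set $\mathcal{B}_j$ of cells, and $z_{j,m}$ is its height at a point above cell $m\in\mathcal{B}_j$. With $\psi(x)=(1+e^{-x})^{-1}$, the channel gain is modeled as
\begin{align}
\gamma_j(\bh,\bth)&=\ell_{j,0}S_j(\bh)+\ell_{j,1}(1-S_j(\bh)),\\
S_j(\bh)&=\prod_{m\in\mathcal{B}_j}\psi(z_{j,m}-h_m).\label{eq:S}
\end{align}
Here $\ell_{j,k}=\beta_k+\alpha_k\log_{10}d_j$, the link length is $d_j$, and $\bth=(\alpha_0,\beta_0,\alpha_1,\beta_1)$. The measurements are $y_j=\gamma_j(\bh^*,\bth^*)+\xi_j$, where the errors $\xi_j$ are independent with mean zero and finite variance.

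\subsection{Federated Training with Noisy Gradients}

User $i$ holds a set $\mathcal{N}_i$ of $J_i$ links. Put $\omega_i=J_i/\sum_kJ_k$ and $\tilde J=\sum_i\omega_i^2$. The local and global losses are
\begin{equation}
F_i=\frac1{J_i}\sum_{j\in\mathcal{N}_i}(y_j-\gamma_j)^2,\qquad F=\sum_i\omega_iF_i.
\end{equation}
At the iterate $\bx(t)=(\bh(t),\bth(t))$, let $\bg_i=\nabla_{\bh}F_i$ and $\bg=\sum_i\omega_i\bg_i$. User $i$ clips its gradient to $\bar\bg_i=\bg_i\min\{1,C/\|\bg_i\|\}$ and uploads $\tilde\bg_i=\bar\bg_i+\mathbf{n}_i$. Given the past, the noise entries $n_{i,m}\sim\mathcal{N}(0,\sigma_{i,m}^2)$ are independent and obey the budget
\begin{equation}
\sum_m\sigma_{i,m}^2\le\mu\|\bar\bg_i\|^2.\label{eq:budget}
\end{equation}
As in the analysis of \cite[App.~B]{src}, the server alternates
\begin{align}
\bh(t+1)&=\bh(t)-\eta_h\sum_i\omega_i\tilde\bg_i(t),\\
\bth(t+1)&=\bth(t)-\eta_\theta\bv(t),
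\end{align}
where $\bv(t)=\nabla_{\bth}F(\bh(t+1),\bth(t))$.

When a single user is considered, we drop the index $i$. We then write $\pu$ for its horizontal position in the service area, and $G_m$, $\bar G_m$, $\tilde G_m$ for the entries of its raw, clipped and uploaded gradients.

\section{Location Leakage from Unprotected Gradients}\label{sec:leak}

In this section, we determine when the gradient decays away from the user. As in \cite[App.~A]{src}, we take $\bth=\bth^*$ and average over the measurement errors.

Let $\Lambda_j=\ell_{j,0}-\ell_{j,1}$. For $m\in\mathcal{B}_j$, differentiating (\ref{eq:S}) gives $\partial S_j/\partial h_m=-S_j\psi(h_m-z_{j,m})$. Hence
\begin{equation}
G_m=\sum_{j\in\mathcal{N}_i}u_{j,m}A_j,\label{eq:G}
\end{equation}
where $u_{j,m}=\psi(h_m-z_{j,m})$ if $m\in\mathcal{B}_j$, $u_{j,m}=0$ otherwise, and
\begin{equation}
A_j=\frac2{J_i}S_j(\bh)\Lambda_j\big[\Lambda_j(S_j(\bh^*)-S_j(\bh))+\xi_j\big].\label{eq:A}
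\end{equation}

Label the cells along a ray from the user so that $\bc_m=\pu+m\boldsymbol{\delta}$. According to \cite[Thm.~1]{src}, $\E G_{m-1}^2\ge\E G_m^2$ whenever $h_m-h_m^*$ has one strict sign along the ray. The argument given there counts the nonzero terms in (\ref{eq:G}) but overlooks that their weights change with $m$, and the claim fails (Section~\ref{sec:ex1}). The following version controls the weights. It also imposes the sign condition on all cells, as the original argument does.

\begin{thm}[Corrected Gradient Attenuation]\label{thm:att}
Let $\bh\ge\bh^*$ or $\bh\le\bh^*$, and let $m-1$ and $m$ be consecutive cells on the ray. Every link of the user that passes over cell $m$ passes over cell $m-1$ first. If each such link satisfies
\begin{equation}
h_m-z_{j,m}\le h_{m-1}-z_{j,m-1},\label{eq:clear}
\end{equation}
then $\E G_{m-1}^2\ge\E G_m^2$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:att}.
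\end{proof}

Links to elevated base stations rise away from the user, so (\ref{eq:clear}) holds whenever $h_m\le h_{m-1}$. Theorem~\ref{thm:att} therefore covers the flat initialization $h_m=H_{\max}\ge\max_kh_k^*$, at which \cite{src} reports the strongest leakage.

\section{Guarantees for Geometry-Aligned Differential Privacy}

We now turn to the protected gradients. We first treat the effect of clipping and noise on training, and then their effect on the attacker.

\subsection{Convergence of the Last Iterate}

\begin{assumption}\label{as:1}
The gradient $\nabla F$ is $L$-Lipschitz and $\E F(\bx(0))<\infty$. For all $t$ and $i$, $\|\nabla F(\bx(t))\|\le L$ and $\E\|\bg_i(t)\|^2\le B^2\E\|\bg(t)\|^2$.
\end{assumption}

The constant $L$ has two roles here, as it does in \cite{src}. That paper calls $F$ Lipschitz with constant $L$, displays the Lipschitz inequality for $\nabla F$, and uses $L$ to bound the size of the gradients in its Appendix~B. Section~\ref{sec:ex2} shows that a size bound cannot be omitted. We treat Assumption~\ref{as:1} as a hypothesis and do not verify it for particular data. Define
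\begin{equation}
\kappa_h=\frac{\eta_h}2\big(1-L\eta_hB^2(1+\mu\tilde J)\big),\quad
\kappa_\theta=\eta_\theta-\frac{L\eta_\theta^2}2,
\end{equation}
and $\kappa=\min\{\kappa_h,\kappa_\theta\}$.

\begin{prop}[Convergence with Clipping and Noise]\label{prop:conv}
Let Assumption~\ref{as:1} hold, with $0<\eta_h<1/(LB^2(1+\mu\tilde J))$ and $0<\eta_\theta<2/L$. Then
\begin{equation}
\limsup_{t\to\infty}\E\|\nabla F(\bx(t))\|\le\sqrt{\frac{\eta_hB^4L^4}{8C^2\kappa}}.\label{eq:conv}
\end{equation}
More precisely, if $C<B^2L/2$, the bound holds at every $t$. If $C\ge B^2L/2$, then $\sum_t\E\|\nabla F(\bx(t))\|^2<\infty$, and the limit is zero.
\end{prop}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Clipping is known to cause a persistent bias in general \cite{koloskova}. The bias disappears under a strong growth condition with large enough batches \cite{lobanov}, or when the threshold exceeds a uniform bound on the gradient noise \cite{mukherjee}. Proposition~\ref{prop:conv} is a result of the same kind. Its proof is the usual descent argument, in which the clipped direction is compared with the true gradient as in \cite{mukherjee}. The specific observation is that (\ref{eq:conv}) becomes informative only when $C$ is already large enough for exact convergence.

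\subsection{Decomposition of the Localization Error}

Fix one user and condition on its clipped gradient $\bar\bg\ne\mathbf{0}$, so that only the artificial noise is random. The attacker computes
\begin{equation}
\pt=\frac{\sum_m\tilde G_m^2\bc_m}{\sum_m\tilde G_m^2},\label{eq:wcl}
\end{equation}
which is defined almost surely. The gradient and the noise have the offsets
\begin{equation}
\Delta_{\mathrm g}=\frac{\sum_m\bar G_m^2\bc_m}{\sum_m\bar G_m^2}-\pu,\quad
\Delta_{\mathrm n}=\frac{\sum_m\sigma_m^2\bc_m}{\sum_m\sigma_m^2}-\pu,
\end{equation}
with $\mu\Delta_{\mathrm n}$ read as zero if $\mu=0$. Put $w_m=\bar G_m^2+\sigma_m^2$ and $W=\sum_mw_m$. The concentration of the noise is measured by
\begin{equation}
\lambda=\frac1{W^2}\sum_m\sigma_m^2w_m\le\frac{\max_m\sigma_m^2}{W}.\label{eq:lambda}
\end{equation}

\begin{thm}[Bias-Variance Decomposition]\label{thm:main}
Suppose that (\ref{eq:budget}) holds with equality. For every $M$,
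\begin{equation}
\E\left|\,\|\pt-\pu\|^2-\frac{\|\Delta_{\mathrm g}+\mu\Delta_{\mathrm n}\|^2}{(1+\mu)^2}\right|\le16R^2\sqrt\lambda.\label{eq:main}
\end{equation}
In particular, if $\lambda\to0$ as $M\to\infty$, the difference in (\ref{eq:main}) tends to zero in mean, and hence in probability.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Thm.~2]{src}, whose conditions are stated inside its proof. That proof takes a fully spent budget, a fixed gradient energy, and $\bar G_m,\sigma_m=O(M^{-1/2})$, which give $\lambda=O(1/M)$. Here the gradient may be concentrated on a single cell. It is enough that the largest noise variance be $o(W)$, and some such condition is necessary (Section~\ref{sec:ex3}). Since (\ref{eq:main}) holds in mean, it also approximates the design objective $\E\|\pt-\pu\|^2$, which the original statement does not address.

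\subsection{Application to the Planar Noise Allocation}

The mechanism of \cite{src} fills the squared gradient up to a plane:
\begin{equation}
\sigma_m^2=(\ba^{\mathrm T}\bc_m+b-\bar G_m^2)_+.\label{eq:plane}
\end{equation}
The offset $b$ is chosen to spend the whole budget. For this allocation, the condition $\lambda\to0$ follows from a mild bound on the slope. This step goes beyond the original proof, which assumes the size of $\sigma_m$.

\begin{prop}[Spread of the Planar Allocation]\label{prop:plane}
Under (\ref{eq:plane}), for every gradient and every integer $1\le k\le K$,
\begin{equation}
\lambda\le\frac1{k^2}+\frac{2R\|\ba\|k}{W\sqrt M}.\label{eq:block}
\end{equation}
Consequently, $\lambda\to0$ whenever $\|\ba\|=o(W\sqrt M)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:plane}.
\end{proof}

Thus, at fixed gradient energy, the decomposition holds for the output of \cite[Alg.~1]{src} whenever the slope is searched over a bounded set independent of $M$.

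\section{Analytical Examples}

This section gives one example for each result, showing what fails without its hypotheses.

\subsection{A Gradient That Grows with Distance}\label{sec:ex1}

Give the user a single link $j$ that runs along the ray and has $\Lambda_j\ne0$. Set $h_{m-1}=z_{j,m-1}$ and $h_m=z_{j,m}+\ln3$, and let $h_k^*=h_k+1$ in every cell. The hypothesis of \cite[Thm.~1]{src} holds. However, (\ref{eq:G}) gives $G_{m-1}=A_j/2$ and $G_m=3A_j/4$, and $\E A_j\ne0$ by (\ref{eq:A}). Therefore
\begin{equation}
\E G_m^2=\tfrac94\,\E G_{m-1}^2>\E G_{m-1}^2.
\end{equation}

\subsection{Stalling without a Gradient Bound}\label{sec:ex2}

Take two equally weighted users with scalar losses $(h+2s)^2/2$ and $(h-2s)^2/2$. Let $\mu=0$ and $h(0)=s>C$. The local gradients $3s$ and $-s$ cancel after clipping, so the iterate never moves; compare \cite{koloskova}. Assumption~\ref{as:1} holds with $L=1$ and $B=3$, except for the size bound on $\nabla F$. The gradient stays at $s$, which violates (\ref{eq:conv}) for large $s$.

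\subsection{Noise Concentrated on One Cell}\label{sec:ex3}

Let $\mu>0$, and place the user at the lower left corner of the area. Let $\bar G_m$ equal $1$ on the cell at that corner and $0$ elsewhere. Write $\bc_M$ for the center of the upper right cell and $\tau$ for the cell side. Choose $\ba=(\mu/\tau)(1,1)^{\mathrm T}$ and $b=\mu-\ba^{\mathrm T}\bc_M$. Then (\ref{eq:plane}) puts the whole budget on cell $M$. With $Z$ standard normal, the squared error converges in distribution to
\begin{equation}
4R^2\Big(\frac{\mu Z^2}{1+\mu Z^2}\Big)^2,
\end{equation}
which is not constant. The decomposition therefore fails. Here $\|\ba\|=\mu\sqrt M/R$ and $W=1+\mu$, so the slope condition in Proposition~\ref{prop:plane} cannot be relaxed to $O(W\sqrt M)$.

\section{Conclusion}

This paper derived the localization error decomposition of \cite{src} from the balance equation of the centroid. The argument gave an explicit bound at every grid size and removed the need for a spread-out gradient. The convergence guarantee was proved for the last iterate by splitting at the clipping threshold $B^2L/2$. The attenuation theorem was refuted as printed and proved under a condition on the link clearance. The localization results concern the WCL attacker (\ref{eq:wcl}) and give no guarantee against other attackers.

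\appendices

\section{Proof of Theorem \ref{thm:att}}\label{app:att}

Suppose a link from the user passes over the point $\pu+m\boldsymbol{\delta}+\mathbf{y}$ with $\mathbf{y}\in Q$. Earlier, it passes over
\begin{equation}
\pu+\tfrac{m-1}m(m\boldsymbol{\delta}+\mathbf{y})=\bc_{m-1}+\tfrac{m-1}m\mathbf{y},
\end{equation}
which lies in cell $m-1$. As the cells are convex and disjoint, this proves the first assertion. Together with (\ref{eq:clear}), it gives $0\le u_{j,m}\le u_{j,m-1}$ for every $j$.

Each $S_j$ is nonincreasing in every height. By (\ref{eq:A}), the means $\E A_j$ are therefore all nonnegative or all nonpositive. The $A_j$ are independent, so $\E\{A_jA_k\}\ge0$ for all $j,k$. Hence no term of
\begin{equation}
\E G_m^2=\sum_{j,k}u_{j,m}u_{k,m}\E\{A_jA_k\}
\end{equation}
decreases when $m$ is replaced by $m-1$. \hfill$\square$

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

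The conditions on the learning rates give $0<\kappa\le\eta_h/2$. The right side of (\ref{eq:conv}) is thus at least $B^2L^2/(2C)$. If $C<B^2L/2$, this exceeds $L\ge\|\nabla F(\bx(t))\|$, and the claim follows.

Now let $C\ge B^2L/2$, and write $\tilde\bg=\sum_i\omega_i\tilde\bg_i$. Since $(r-2C)^2\ge0$ for every real $r$,
\begin{equation}
\|\bg_i-\bar\bg_i\|=(\|\bg_i\|-C)_+\le\frac{\|\bg_i\|^2}{4C}.
\end{equation}
The noise has conditional mean zero and $\|\bg\|\le L$, so
\begin{align}
\E\langle\bg,\tilde\bg\rangle&\ge\E\|\bg\|^2-\frac L{4C}\sum_i\omega_i\E\|\bg_i\|^2\nonumber\\
&\ge\Big(1-\frac{B^2L}{4C}\Big)\E\|\bg\|^2\ge\frac12\E\|\bg\|^2.\label{eq:align}
\end{align}
Convexity, conditional independence of the noise and (\ref{eq:budget}) give
\begin{align}
\E\|\tilde\bg\|^2&\le\sum_i(\omega_i+\mu\omega_i^2)\E\|\bar\bg_i\|^2\nonumber\\
&\le B^2(1+\mu\tilde J)\E\|\bg\|^2.\label{eq:second}
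\end{align}
Apply $F(\bx+\mathbf{s})\le F(\bx)+\langle\nabla F(\bx),\mathbf{s}\rangle+\frac L2\|\mathbf{s}\|^2$ to the $\bh$-step and then to the $\bth$-step. By (\ref{eq:align}) and (\ref{eq:second}),
\begin{multline}
\E F(\bx(t+1))\le\E F(\bx(t))\\
-\kappa_h\E\|\bg(t)\|^2-\kappa_\theta\E\|\bv(t)\|^2.
\end{multline}
Since $F\ge0$, both $\E\|\bg(t)\|^2$ and $\E\|\bv(t)\|^2$ are summable over $t$. Finally, the Lipschitz property of $\nabla F$ gives
\begin{equation}
\|\nabla_{\bth}F(\bx(t+1))\|\le(1+L\eta_\theta)\|\bv(t)\|.
\end{equation}
Hence $\sum_t\E\|\nabla F(\bx(t))\|^2<\infty$, and $\E\|\nabla F(\bx(t))\|\to0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\bq=\sum_mw_m\bc_m/W$. The budget is spent, so $\bq-\pu=(\Delta_{\mathrm g}+\mu\Delta_{\mathrm n})/(1+\mu)$. The variables $Y_m=\tilde G_m^2-w_m$ are independent with mean zero, and
\begin{equation}
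\E Y_m^2=4\bar G_m^2\sigma_m^2+2\sigma_m^4\le4\sigma_m^2w_m.
\end{equation}
The definition (\ref{eq:wcl}) says that $\sum_m(w_m+Y_m)(\bc_m-\pt)=\mathbf{0}$, that is,
\begin{equation}
W(\pt-\bq)=\sum_mY_m\bc_m-\pt\sum_mY_m.\label{eq:balance}
\end{equation}
The points $\bc_m$, $\pt$, $\bq$ and $\pu$ all lie in the service area, so their norms are at most $R$. Each of the two terms on the right of (\ref{eq:balance}) therefore has second moment at most $R^2\sum_m\E Y_m^2\le4R^2W^2\lambda$. By the triangle inequality,
\begin{equation}
\|\pt-\bq\|_{L^2}\le4R\sqrt\lambda.
\end{equation}
Since $\big|\|\pt-\pu\|^2-\|\bq-\pu\|^2\big|\le4R\|\pt-\bq\|$, the bound (\ref{eq:main}) follows. \hfill$\square$

\section{Proof of Proposition \ref{prop:plane}}\label{app:plane}

Let $s=\sigma_n^2$ be the largest noise variance. We may assume $s>0$, and then $\ba^{\mathrm T}\bc_n+b\ge s$. Choose a $k\times k$ block of cells containing cell $n$. Its diameter is $2Rk/\sqrt M$, so every cell $m$ in the block satisfies
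\begin{equation}
w_m\ge\ba^{\mathrm T}\bc_m+b\ge s-\frac{2R\|\ba\|k}{\sqrt M}.
\end{equation}
Summing over the block gives $s\le W/k^2+2R\|\ba\|k/\sqrt M$, and (\ref{eq:block}) follows from (\ref{eq:lambda}). For the last assertion, let $M\to\infty$ with $k$ fixed, and then let $k\to\infty$. \hfill$\square$

\end{document}
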